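# Running in Circles: The Limits of Off-Policy Policy Updates Without Discounting

Claude

*Autonomous unpublished manuscript*

## Abstract

In a discounted MDP, exact policy updates may weight the states arbitrarily. Laroche and Tachet des Combes proved that they reach optimality whenever every state receives infinite total weight, and asked whether a similar condition exists for the continuing objective. We study how far their theorem extends to the average reward.

It survives when one state is recurrent under all policies. It fails in a unichain MDP with nine states: with exact values and equal long-run update frequencies, both direct and softmax updates can converge to less than half of the optimal gain. For the direct parametrization, we give a sharp replacement. If the $k$-th sweep over the states uses total weight at most $\ell_k$, with $(\ell_k)$ nondecreasing, then optimality is guaranteed in all unichain MDPs if and only if $\sum_k 1/\ell_k=\infty$. For the softmax parametrization in communicating MDPs, updates can fail even when every state is updated at every step, with weights arbitrarily close to uniform.

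## 1 Introduction

Policy gradient methods for continuing tasks maximize the long-run average reward, or *gain*. The gain and its gradient are [2]:

$$g_\pi\doteq\sum_{s}\mu_\pi(s)\sum_a\pi(a|s)r(s,a),\qquad \nabla_\theta g_\pi=\sum_s\mu_\pi(s)\sum_a q_\pi(s,a)\nabla_\theta\pi(a|s),$$

where $\mu_\pi$ is the stationary distribution and $q_\pi$ the differential value (App. A). This gradient gives no weight to transient states, although improving them may be necessary to find a better policy.

Laroche and Tachet des Combes [1] treat the discounted version of this problem by allowing any state density $d_t$:

$$U(\theta,d)\doteq\sum_s d(s)\sum_a q_\pi(s,a)\nabla_\theta\pi(a|s),\qquad \theta_{t+1}=\mathrm{Proj}\big(\theta_t+\eta_tU(\theta_t,d_t)\big).$$

For the direct and softmax parametrizations, they show that $\sum_t\eta_td_t(s)=\infty$ in every state is necessary and sufficient to guarantee optimality. The order and timing of the updates play no role. Their Section 2.3 asks whether a condition of this kind exists in the continuing setting. The "alternative life" objective mentioned there equals $g_\pi/(1-\gamma)$, so for that objective the question concerns the gain.

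We show that without discounting, timing matters. The gain still increases, but the differential values can circulate forever, and a schedule can exploit this to stay away from the optimum. The table summarizes our results.

| Class of MDPs | Parametrization | Result |
|---|---|---|
| Common recurrent state | both | Infinite weight suffices (Thm. 1) |
| Unichain | both | Equal positive frequencies do not suffice (Thm. 2) |
| Unichain | direct | Sweeps of weight at most $\ell_k$ suffice iff $\sum_k1/\ell_k=\infty$ (Thm. 3) |
| Communicating | softmax | Nearly uniform densities do not suffice (Thm. 4) |

Section 2 states the results and relates them to earlier work. Section 3 describes the two counterexamples, and Section 4 concludes. Full proofs are in App. B.

## 2 Theoretical analysis

The MDP is finite, values are exact, and each $d_t$ is a probability distribution. We call $w_t(s)\doteq\eta_td_t(s)$ the *weight* of state $s$ at step $t$. The two updates are:

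- *direct:* $\pi_{t+1}(\cdot|s)$ is the Euclidean projection of $\pi_t(\cdot|s)+w_t(s)q_t(s,\cdot)$ on the simplex;
- *softmax:* $\pi_t(a|s)\propto e^{\theta_t(s,a)}$ and $\theta_{t+1}(s,a)=\theta_t(s,a)+w_t(s)\pi_t(a|s)\,\mathrm{adv}_t(s,a)$.

We keep the names of three conditions from [1]:

- **C4.** For all $s$, $\sum_tw_t(s)=\infty$.
- **C4-s.** For all $s$, $\frac1T\sum_{t<T}w_t(s)$ has a positive limit.
- **C7.** The $d_t(s)$ lie between two positive constants.

We add two assumptions on the environment. The second implies the first.

- **A9.** The MDP is *unichain*: every policy has a single recurrent class.
- **A10.** Some state is reachable from every state under every policy.

### 2.1 Convergence properties

We begin with a class of MDPs, containing all ergodic ones, to which the discounted theory carries over.

**Theorem 1 (Optimality with a common recurrent state).** *Under A10 and C4, for both parametrizations and any initialization, $g_t$ increases to the optimal gain $g_\star$.*

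A9 may look like a harmless relaxation of A10, since values remain bounded and Lipschitz in the policy. It is not.

**Theorem 2 (Suboptimality under the direct and softmax parametrizations).** *There is a unichain MDP with nine states, two actions and $g_\star=1/2$ with the following property. For either parametrization, any $\eta>0$ and any $\beta\in(3/7,1/2)$, there are densities $d_t$ and learning rates $\eta_t\le\eta$ such that, from the uniform policy,*

$$\lim_{T\to\infty}\frac1T\sum_{t<T}w_t(s)=\frac\eta9\ \text{ for all }s,\qquad\text{and}\qquad\lim_{t\to\infty}g_t=\beta g_\star.$$

*In particular, neither C4 nor C4-s guarantees optimality under A9.*

*Proof sketch.* The MDP has three suboptimal loops. Any two share a state, but no state belongs to all three. While the agent circulates in one loop, we update states outside it, which leaves the gain unchanged. We stop when a neighbouring loop is better by a tiny margin, and let the agent switch to it. The result is the initial configuration rotated by a third of a turn. We repeat this with summable margins. In every three rounds, each state has a moment at which it can absorb any amount of weight. ∎

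Two features of this failure are worth noting.

**Every update is an improvement:** the values are exact and the gain never decreases, so no estimation error or instability is involved.

**The example needs no exact tie:** the limit ranges over an interval, so it is typically not the gain of any deterministic policy. The failure of C4 also survives small changes of the rewards (Remark 1).

### 2.2 Conditions on the sweeps

The schedule of Theorem 2 takes longer and longer to go through all the states. The next condition limits this delay, for a given positive sequence $(\ell_k)$.

- **C11.** Time is divided into consecutive intervals, called *sweeps*. For all large $k$, during sweep $k$, each state receives weight at least $1$ and all states together receive at most $\ell_k$.

**Theorem 3 (Sharp condition under the direct parametrization).** *Let $(\ell_k)$ be nondecreasing, and consider direct updates.*

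1. *If $\sum_k1/\ell_k=\infty$, then A9 and C11 imply $g_t\to g_\star$, for any initialization and learning rates.*
2. *If $\sum_k1/\ell_k<\infty$, then in the MDP of Theorem 2, some schedule satisfying C11 leads from the uniform policy to $\lim_t g_t<g_\star/2$.*

*Proof sketch.* A run with a suboptimal limit must keep moving its stationary distribution, as otherwise the argument of Theorem 1 applies. Moving it by a constant with total weight $\ell$ raises the gain by $\Omega(1/\ell)$. The gain is bounded, which gives the first claim. The construction of Theorem 2 attains this trade-off, which gives the second. ∎

Sweeps of weight $k\log k$ are therefore safe, and sweeps of weight $k\log^2k$ are not. For example, take a constant learning rate and mix a uniform component of size $o_t\ge c/\sqrt t$ into $d_t$, as in the experiments of [1]. Sweeps starting at times $Ck^2$, with $C$ large, have weight $\mathcal O(k)$, so optimality follows.

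Softmax policies have full support, so their updates are well defined in every *communicating* MDP, that is, whenever each state can reach every other. In this larger class, even bounded sweeps are insufficient.

**Theorem 4 (Suboptimality with nearly uniform densities).** *For any $\kappa>0$ and $\eta>0$, there are a communicating MDP with four states and two actions, and densities satisfying*

$$\frac{1-\kappa}{4}\le d_t(s)\le\frac{1+\kappa}{4}\qquad\text{for all }s,t,$$

*such that softmax updates from the uniform policy, with constant learning rate $\eta$, satisfy $g_t<0<g_\star$ for all $t$.*

*Proof sketch.* Small changes of weight make the relative value of two traps oscillate. In each of two other states, the optimal action then alternates between positive and negative advantage. Giving these states slightly more weight during the negative phases prevents them from learning it. ∎

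Thus C7 does not suffice, however close its two constants are.

### 2.3 Related work

The closest result is Theorem 2 of [1]. Wang et al. [7] apply it to continuing ergodic tasks, but keep the discounted objective. For the average reward, Kumar et al. [5] prove convergence of projected policy gradient in ergodic MDPs. Lee and Ryu [6] treat multichain MDPs with a clipped mirror ascent that uses one step size for all states. These analyses do not cover arbitrary time-varying state weights.

Average-reward Q-learning is analyzed under partial asynchrony assumptions [8]. Theorem 2 shows that a restriction beyond C4 is needed for policy updates even when values are exact. Known failures of asynchronous policy iteration [9] and Monte Carlo control [10] involve value estimates that lag behind the policy.

On the side of techniques, the softmax part of Theorem 1 adapts the action partition of [3, 1]. Lemma 1 is a variant of the statewise improvement bound of [4]. Lemma 2 uses the classical reduction to a shortest path problem (see [15]). The cycle in Theorem 2 follows six edges of a cube, like Powell's example for coordinate descent [11]. The condition $\sum_k1/\ell_k=\infty$ comes from the quasi-cyclic rule of Tseng and Bertsekas [12], where it is a sufficient condition for convex problems. To our knowledge, neither direction of Theorem 3 was known for MDPs.

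## 3 Domains

**Ring domain (Theorems 2 and 3).** The states are $x_i,y_i,z_i$, with $i$ taken modulo 3. Rewards not listed are zero.

| State | Action 1 | Action 0 |
|---|---|---|
| $x_i$ | go to $z_i$ | go to $y_{i-1}$ |
| $z_i$ | go to $x_{i+1}$, reward $1$ | go to $x_{i+1}$, reward $-3$ |
| $y_i$ | go to $x_i$ or $x_{i+1}$, each with probability $1/2$ | go to $x_i$ |

Under any policy, every closed set contains at least two of the three states $x_i$. Any two closed sets therefore intersect, and A9 holds. Rewards occur at most every second step, so always playing action 1 is optimal and $g_\star=1/2$.

**Rest-stop domain (Theorem 4).** The states are $s_1,s_2,b_1,b_2$, and $\rho>0$ is a small parameter.

| State | Action 1 | Action 0 |
|---|---|---|
| $s_i$ | go to $b_i$, reward $-1$ | go to $s_{3-i}$, reward $\rho$ |
| $b_i$ | stay | go to $s_{3-i}$ with probability $\rho$, otherwise stay |

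This MDP is communicating. Always playing action 0 is optimal, and $g_\star=\rho$.

## 4 Contributions and limitations

**Contributions:** The optimality theorem of [1] extends to the average reward when there is a common recurrent state, but not to all unichain MDPs, even under C4-s. For direct updates, we identify exactly how fast the sweeps may grow. For softmax updates in communicating MDPs, arbitrarily small fluctuations of the density can cause failure.

**Limitations and future work:** Our schedules are adversarial, and we do not claim that a particular replay buffer produces them. The optimality gap in Theorem 4 shrinks with $\kappa$. Two softmax cases remain open here: bounded sweeps in unichain MDPs, and exactly constant densities in communicating MDPs.

## A MDP notations and basic facts

Let $\pi$ have a single recurrent class and transition matrix $P_\pi$. The equations

$$q_\pi(s,a)=r(s,a)-g_\pi+\sum_{s'}p(s'|s,a)v_\pi(s'),\qquad v_\pi(s)=\sum_a\pi(a|s)q_\pi(s,a)$$

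determine $v_\pi$ up to a constant [14, Ch. 8], which does not affect the updates. We write $\mathrm{adv}_\pi(s,a)\doteq q_\pi(s,a)-v_\pi(s)$, and use the subscript $t$ for $\pi_t$.

Under A9, once $v_\pi$ is fixed in one state, $(g_\pi,v_\pi)$ and $\mu_\pi$ solve nonsingular linear systems with coefficients affine in $\pi$. They are therefore bounded and Lipschitz on the compact set of policies.

Averaging the advantage under another policy $\pi'$ gives

$$g_{\pi'}-g_\pi=\sum_s\mu_{\pi'}(s)\sum_a\pi'(a|s)\,\mathrm{adv}_\pi(s,a).\tag{1}$$

Define $I_t(s)\doteq\sum_a\pi_{t+1}(a|s)\,\mathrm{adv}_t(s,a)$ and $\Delta_t\doteq g_{t+1}-g_t$. As in [1], $I_t\ge0$. For direct updates this follows from Lemma 1 below. For softmax updates, each logit moves in the direction of its advantage, so $\sum_ae^{\theta_{t+1}(s,a)}\mathrm{adv}_t(s,a)\ge\sum_ae^{\theta_t(s,a)}\mathrm{adv}_t(s,a)=0$.

Eq. (1) and the evaluation equations then give

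$$\Delta_t=\sum_s\mu_{t+1}(s)I_t(s)\ge0,\qquad(\mathrm{Id}-P_{t+1})(v_{t+1}-v_t)=I_t-\Delta_t\mathbf 1.\tag{2}$$

In a state with two actions, we call $\Gamma(s)\doteq q(s,1)-q(s,0)$ the *gap*. A direct step of weight $w$ adds $w\Gamma/2$ to $\pi(1|s)$ and clips the result to $[0,1]$. A softmax step changes $\lambda(s)\doteq\theta(s,1)-\theta(s,0)$ by

$$2w\,\pi(1|s)\pi(0|s)\,\Gamma=\frac{w\Gamma}{1+\cosh\lambda}.\tag{3}$$

## B Theoretical results

### B.1 Optimality with a common recurrent state

**Lemma 1.** *A direct update satisfies $\|\pi_{t+1}(\cdot|s)-\pi_t(\cdot|s)\|_2^2\le w_t(s)I_t(s)$. If $\mathrm{adv}_t(s,a)\ge b>0$ for some $a$, then $I_t(s)\ge\min\{b/2,\ w_t(s)b^2/4\}$.*

*Proof.* Drop $s$ from the notation and assume $w>0$. The first claim is the projection inequality $\langle\pi_t+wq_t-\pi_{t+1},\,\pi_t-\pi_{t+1}\rangle\le0$.

For the second, $\pi_{t+1}$ maximizes $w\langle\pi-\pi_t,q_t\rangle-\frac12\|\pi-\pi_t\|_2^2$ over the simplex. Compare it with $(1-\tau)\pi_t+\tau e_a$, where $\tau=\min\{1,wb/2\}$. This gives $wI_t\ge w\tau b-\tau^2\ge w\tau b/2$. ∎

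**Lemma 2.** *Under A9, for each $m>0$ there is a constant $C_m$, depending only on $m$ and the MDP, with the following property. If a state $\bar s$ has $\mu_t(\bar s)\ge m$ for all $t\in[T,T']$, then*

$$\sum_{t=T}^{T'-1}\big(\|I_t\|_\infty+\|\mathrm{adv}_{t+1}-\mathrm{adv}_t\|_\infty\big)\le C_m.$$

*Proof.* On the compact set $\{\pi:\mu_\pi(\bar s)\ge m\}$, the expected hitting times of $\bar s$ are finite and continuous, hence at most some $H$. Normalize $v_t(\bar s)=0$ and let $h_t=v_{t+1}-v_t$. Unrolling (2) until the hitting time $\tau$ of $\bar s$ gives

$$h_t(s)=\mathbb E_{\pi_{t+1}}\Big[\sum_{k<\tau}\big(I_t(S_k)-\Delta_t\big)\,\Big|\,S_0=s\Big].$$

Hence $I_t(s)\le h_t(s)+H\Delta_t$ for $s\ne\bar s$. Also, $I_t(\bar s)\le\Delta_t/m$ by (2). Both upper bounds telescope, and $v_t,g_t$ are bounded, so $\sum_t\|I_t\|_\infty$ is bounded.

Since $0\le\Delta_t\le\|I_t\|_\infty$, the same formula gives $\|h_t\|_\infty\le H\|I_t\|_\infty$. Therefore $\|\mathrm{adv}_{t+1}-\mathrm{adv}_t\|_\infty\le(1+2H)\|I_t\|_\infty$. ∎

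**Proof of Theorem 1.** By A10 and compactness, some state has stationary mass bounded below under all policies. By Lemma 2, $\sum_t\|I_t\|_\infty<\infty$ and $\mathrm{adv}_t$ converges. Suppose that $\lim g_t<g_\star$. By (1), some pair $(s,a^+)$ has limiting advantage $2b>0$.

For direct updates, Lemma 1 and C4 give $\sum_tI_t(s)=\infty$, a contradiction.

For softmax updates, drop $s$ and split the actions into $\mathcal A^+,\mathcal A^0,\mathcal A^-$ by the sign of their limiting advantage. From some time on:

- $\mathrm{adv}_t(a^+)\ge b$;
- advantages are positive on $\mathcal A^+$ and negative on $\mathcal A^-$;
- $|\mathrm{adv}_t|\le b/(2|\mathcal A|)$ on $\mathcal A^0$.

After that time, if $a\notin\mathcal A^+$ has $\theta_t(a)\le\theta_t(a^+)$, its increment is at most that of $a^+$, so the inequality persists. Each action outside $\mathcal A^+$ is thus eventually always *low*, meaning $\theta_t(a)\le\theta_t(a^+)$, or eventually always *high*.

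We claim that $\theta_t(a^+)\to\infty$. Otherwise $\sum_tw_t\pi_t(a^+)<\infty$, so low logits have summable increments. High logits and those of $\mathcal A^+$ are also bounded below. Since $\sum_a\theta_t(a)$ is constant, all logits are bounded. Then $\pi_t(a^+)$ is bounded away from zero, which contradicts C4.

It follows that $\pi_t(a)/\pi_t(a^+)\to0$ on $\mathcal A^-$. Let $\mathcal H$ be the set of high actions in $\mathcal A^0$. For large $t$,

$$-\sum_{a\in\mathcal H}\pi_t(a)\,\mathrm{adv}_t(a)=\sum_{a\notin\mathcal H}\pi_t(a)\,\mathrm{adv}_t(a)\ge\pi_t(a^+)\big(b/2-o(1)\big)>0.$$

So $\mathcal H$ is nonempty and the sum of its logits is eventually nonincreasing. But each of these logits exceeds $\theta_t(a^+)\to\infty$, a contradiction. ∎

### B.2 Suboptimality in the ring domain

Write $f_i\doteq\pi(1|x_i)$, $u_i\doteq\pi(1|y_i)$, $\Gamma_i\doteq\Gamma(x_i)$ and

$$c_i\doteq\frac{2-u_i}{4-u_i}\in\Big[\frac13,\frac12\Big].$$

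The quantity $c_i$ decreases with $u_i$ and equals $3/7$ at $u_i=1/2$. We always have $\Gamma(z_i)=4$.

**Lemma 3.** *Suppose that the three states $z_i$ have the same mean reward $\bar r$, and let $j=i-1$.*

*(a) If $\bar r=1$, $f_i=1$ and $f_{i+1}=0$, then $g=c_i/2$ and $\Gamma_j\ge1$. Moreover,*

$$\Gamma(y_j)=\tfrac12\Big(\frac{c_i}{c_{i+1}}+1-2c_i\Big)\ge\tfrac12\ \text{ if }f_j=0,\qquad\Gamma(y_j)=-\frac{1-c_i}2\le-\tfrac14\ \text{ if }f_j=1.$$

*(b) If $\bar r=1$, $f_j=1$ and $f_{i+1}=0$, then $\Gamma_i=-(c_j-c_i)/D$ for some $D\in[1/3,2/3]$.*

*(c) Let all $u_i=1/2$. If $\bar r=-1$ and all $f_i\le1/2$, then all $\Gamma_i$ are negative and bounded away from zero. If $\bar r=1$ and $f_1=f_2=0$, then $\Gamma_0\ge1$.*

*Proof.* Let $J=2g$ and $k_i=v(x_{i+1})-v(x_i)$, so that $\Gamma(y_i)=k_i/2$. Evaluating $\mathrm{adv}(x_i,1)$ and $\mathrm{adv}(x_{i+1},0)$ over two steps gives

$$(1-f_i)\Gamma_i=\bar r-J+k_i,\qquad f_{i+1}\Gamma_{i+1}=J+(1-u_i/2)k_i.\tag{4}$$

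Eliminating $k_i$, and using $\sum_ik_i=0$, we obtain

$$(1-c_i)f_{i+1}\Gamma_{i+1}-c_i(1-f_i)\Gamma_i=J-c_i\bar r,\tag{5}$$

$$\sum_i(1-f_i)\Gamma_i=3(\bar r-J).\tag{6}$$

(a) Eq. (5) at $i$ gives $J=c_i$. Eliminating $\Gamma_{i+1}$ between (5) at $i+1$ and (6) gives

$$\big[(1-c_{i+1})f_j+c_{i+1}(1-f_j)\big]\Gamma_j=c_i+c_{i+1}(2-3c_i)\ge2/3.$$

The bracket lies in $[1/3,2/3]$, so $\Gamma_j\ge1$. The formulas for $\Gamma(y_j)$ follow from $k_j=(1-f_j)\Gamma_j+c_i-1$.

(b) Subtracting (5) at $i$ from (5) at $j$ gives $\big[(1-c_j)f_i+c_i(1-f_i)\big]\Gamma_i=c_i-c_j$.

(c) Let $c=3/7$. The right side of (5) no longer depends on $i$. So $(\Gamma_i)$ solves the balance equations of the continuous-time chain that jumps from $i$ to $i+1$ at rate $c(1-f_i)$, and to $i-1$ at rate $(1-c)f_i$.

In the first case this chain is irreducible, so $(\Gamma_i)$ is a multiple of a positive vector. Since $J\ge-1/2$, Eq. (6) makes the multiple negative. Compactness gives a uniform bound.

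In the second case, (5) gives $\Gamma_1=(1-f_0)\Gamma_0=1-J/c$ and $\Gamma_2=\Gamma_1+(1-c)f_0\Gamma_0/c$. Eq. (6) becomes $\big[3(1-f_0)+f_0/c\big]\Gamma_0=3$, so $\Gamma_0\ge1$. ∎

**The schedule.** Choose positive, nonincreasing margins $\delta_n$ with $\sum_n\delta_n<1/14$. Set $\beta_0=3/7$ and $\beta_{n+1}=\beta_n+\delta_n$. Choose also padding weights $W_n\ge0$ and a factor $\omega>0$.

Each step updates a single state. To *raise* or *lower* $s$ is to update it until $\pi(1|s)$ is within a tolerance $\varepsilon_n$ of $1$ or $0$, respectively. To *pad* is to give the same state a prescribed additional weight. All steps have weight $\eta$, except that the last step of an operation is shortened to meet its target exactly.

The schedule starts with a preamble, using tolerance $\varepsilon_0$: lower $x_1$ and $x_2$, raise the three $z_i$, and raise $x_0$.

Round $n\ge0$ uses $i=-n \bmod 3$ and $j=i-1$. It starts with $c_i=\beta_n$ and, up to the tolerances, with $(f_i,f_{i+1},f_j)=(1,0,0)$ and $\bar r=1$. Its moves are:

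1. Raise $z_j$, then pad with $W_n$.
2. Raise $y_j$, then pad with $\omega W_n$.
3. Raise $x_j$.
4. Update $y_j$ until $c_j=\beta_{n+1}$ exactly.
5. Lower $x_i$, then pad with $W_n$.

If these moves can be carried out, they end in the starting configuration of round $n+1$.

**Lemma 4.** *With suitable tolerances, every move terminates and $g_t\to\frac12\lim_n\beta_n$, for both parametrizations.*

*Proof.* For direct updates, take $\varepsilon_n=0$. Lemma 3(c) and $\Gamma(z_i)=4$ give the required signs in the preamble and in move 1. By Lemma 3(a), the gap is at least $1/2$ in moves 2 and 3, and at most $-1/4$ in move 4. By Lemma 3(b), it lies in $[-3\delta_n,-\frac32\delta_n]$ in move 5. These signs also hold at the endpoints, so padding has no effect. Apart from padding, moves 1–4 use weight $\mathcal O(1)$ and move 5 uses at most $2/\delta_n$.

For softmax updates, let $L\ge1$ be a Lipschitz constant of the gaps in the sup norm, and take $\varepsilon_n=\delta_{n+3}/(2L)$. Every probability that Lemma 3 requires to be $0$ or $1$ during round $n$ was last set in round $n-3$ or later, or in the preamble if $n\le2$. It is therefore within $\delta_n/(2L)$ of its ideal value.

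The gaps thus differ from their ideal values by at most $\delta_n/2<1/28$, and the same bound covers the preamble. In moves 1–4 they keep their signs and have magnitude at least $1/5$. In move 5 they lie in $[-4\delta_n,-\delta_n]$. By (3), each move terminates, and padding only brings a probability closer to its ideal value.

In both cases, Lemma 3(a) shows that round $n$ starts with gain $\beta_n/2+o(1)$. The gain is monotone, which concludes the proof. ∎

**Proof of Theorem 2.** Take $\beta_n=\beta-(\beta-3/7)/(n+1)$, so that $\delta_n=\Theta(n^{-2})$, and take $W_n=n^5$. Lemma 4 gives $g_t\to\beta g_\star$.

We claim that in round $n$, each of $z_j,y_j,x_i$ receives weight $(1+o(1))n^5$, and all other states receive $o(n^5)$. For direct updates with $\omega=1$, this follows from the proof of Lemma 4.

For softmax updates, take $\omega=1/3$ and let $\Phi\doteq\lambda+\sinh\lambda$. The function $\log(1+\cosh\lambda)$ is 1-Lipschitz and the gaps are bounded. By (3) and the mean value theorem, a step changes $\Phi$ by

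$$w\Gamma\exp\big(\mathcal O(1/\cosh\lambda)\big).$$

The last factor lies between positive constants and tends to $1$ as $|\Phi|\to\infty$. The tolerance $\varepsilon_n$ corresponds to $|\Phi|=\Theta(n^2)$. We can now count the weights.

- *States $z$.* Move 1 uses $\mathcal O(n^2)$ before padding.
- *States $x$.* Move 3 ends at $\Phi=\mathcal O(n^2)$. Move 5 therefore uses $\mathcal O(n^2/\delta_n)=\mathcal O(n^4)$ before padding, and ends at $|\Phi|=\mathcal O(n^2+\delta_nW_n)=\mathcal O(n^3)$. In turn, move 3 uses $\mathcal O(n^3)$.
- *States $y$.* The targets of move 4 have bounded $\Phi$, because $3/7\le\beta_n<\beta<1/2$. So move 2 uses $\mathcal O(n^2)$ before padding. Since $c_i=\beta_n$ and $c_{i+1}=\beta_{n-1}$, its gap is $1-\beta+o(1)$, and it ends at $\Phi=(1-\beta+o(1))W_n/3$. Move 4 has gap $-(1-\beta)/2+o(1)$, so it uses $(2/3+o(1))W_n$.

This proves the claim. Each state is one of $z_j,y_j,x_i$ exactly once every three rounds, so after $n$ rounds it has received $(1+o(1))n^6/18$. At most eight steps per round are shortened, so the elapsed time $T$ satisfies $\eta T=(1+o(1))n^6/2$. A single round is negligible at this scale, and the average weight of each state tends to $\eta/9$. ∎

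**Remark 1.** C4 remains insufficient under small perturbations of the rewards. The gaps in the preamble and in moves 1–4 are bounded away from zero, so they keep their signs. The gain of the loop with $(f_j,f_i)=(1,0)$ is continuous in $u_j$ and close to $c_j/2$, so move 4 can still set it $\delta_n/2$ above the gain of the current loop. For move 5, apply (1) to the two policies with $f_i=0$ and $f_i=1$ and subtract. This gives $\Gamma_i\le-\delta_n/2$. Lemma 4 then goes through with smaller tolerances, and $W_n=1$ ensures C4.

### B.3 The sharp sweep condition

**Proof of Theorem 3, part 1.** The matrix $Z_\pi=(\mathrm{Id}-P_\pi+\mathbf 1\mu_\pi)^{-1}$ is bounded over all policies, by A9 and compactness. Multiplying by $Z_t^{-1}$ verifies the identity [13]

$$\mu_{t+1}-\mu_t=\mu_{t+1}(P_{t+1}-P_t)Z_t.$$

By Lemma 1, Cauchy–Schwarz and (2), there is a constant $C$ such that

$$\|\mu_{t+1}-\mu_t\|_1\le C\sum_s\mu_{t+1}(s)\sqrt{w_t(s)I_t(s)}\le C\sqrt{\eta_t\Delta_t}.\tag{7}$$

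Suppose that $g_\star-\lim g_t=2b>0$. Set $m=1/(2|\mathcal S|)$ and $\zeta=\min\{b/2,b^2/4\}$, and fix an integer $K>C_m/\zeta$. We only consider sweeps late enough for the bounds in C11 to hold.

No state can keep stationary mass at least $m$ throughout $K$ consecutive sweeps. Otherwise, by Lemma 2, one of these sweeps would satisfy

$$\sum_t\big(\|I_t\|_\infty+\|\mathrm{adv}_{t+1}-\mathrm{adv}_t\|_\infty\big)<\zeta.$$

By (1), some pair $(s,a)$ has advantage at least $2b$ at the start of that sweep, hence at least $b$ throughout it. State $s$ receives weight at least $1$, so Lemma 1 gives $\sum_tI_t(s)\ge\zeta$, a contradiction.

Now consider the block of sweeps $Kn,\dots,Kn+K-1$. The heaviest state at its start has mass at least $2m$, and must fall below $m$. Summing (7) over the block and applying Cauchy–Schwarz gives

$$m^2\le C^2\Big(\sum_t\eta_t\Big)\Big(\sum_t\Delta_t\Big)\le C^2K\ell_{K(n+1)}\sum_t\Delta_t.$$

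Since $(\ell_k)$ is nondecreasing, $\sum_n1/\ell_{Kn}=\infty$. The gain is therefore unbounded, a contradiction. ∎

**Proof of Theorem 3, part 2.** Use the direct schedule of App. B.2 with $W_n=\omega=1$ and

$$\delta_n=\min\{\delta,\ 12/\ell_{\lfloor n/3\rfloor}\}.$$

By dominated convergence, $\sum_n\delta_n<1/14$ for small $\delta>0$. Let sweep $k$ consist of rounds $3k$, $3k+1$ and $3k+2$, with the preamble included in sweep $0$.

Padding gives every state weight at least $1$ in each sweep. Since $\ell_k\to\infty$, the total weight of sweep $k$ is eventually at most $\mathcal O(1)+\ell_k/2\le\ell_k$. So C11 holds, while Lemma 4 gives $\lim g_t<1/4$. ∎

### B.4 Suboptimality in the rest-stop domain

**Proof of Theorem 4.** We may assume $\kappa\le1/2$. Let $\alpha>0$ be small and set $\rho=\alpha^{3/2}$. In particular, take $\alpha\le\kappa$ and $\rho\le1/6$. Constants below may depend on $\kappa$ and $\eta$, but not on $\alpha$ or $t$.

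*Values.* Write $\nu_i=\pi(1|s_i)$, $Y_i=1/\pi(0|b_i)$, $Y=Y_1+Y_2$ and $G=-g$. Visits to $s_1$ and $s_2$ alternate, and a stay in $b_i$ lasts $Y_i/\rho$ steps on average. Hence

$$G=\frac{\sum_i\big(\nu_i-(1-\nu_i)\rho\big)}{2+\sum_i\nu_iY_i/\rho},\qquad\Gamma(b_i)=GY_i,\qquad\Gamma(s_i)=\frac{GY_i}\rho-1-\rho.\tag{8}$$

Let $A_i=\nu_i\Gamma(s_i)$. Eq. (8) gives $A_1+A_2=-2(G+\rho)$, and therefore

$$A_1=B-\frac{2\nu_1(G+\rho)}{\nu_1+\nu_2},\quad A_2=-B-\frac{2\nu_2(G+\rho)}{\nu_1+\nu_2},\quad\text{where }B\doteq\frac{\nu_1\nu_2}{\nu_1+\nu_2}\cdot\frac{G(Y_1-Y_2)}\rho.\tag{9}$$

*Densities.* We use

$$d_t(s_1),\,d_t(s_2)=\frac{1\pm\kappa\,\mathrm{sgn}B_t}4,\qquad d_t(b_1),\,d_t(b_2)=\frac{1\pm\chi_t}4,$$

with $\chi_t\in[-\kappa,\kappa]$ chosen below. Let $\xi\doteq\lambda(b_1)-\lambda(b_2)$. We prove by induction that $\nu_1,\nu_2\ge1/4$ and $|\xi|\le\alpha$ at all times. The following estimates apply to the steps at which this is already known.

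*Scales.* The numerator of $G$ lies in $[1/4,2]$, so $G>0$. By (3), the logit difference $\lambda(b_i)=\log(Y_i-1)$ increases by $2w(b_i)\sigma_iG$, where $\sigma_i=1-1/Y_i$. Thus $Y_i\ge2$ and $\sigma_i\ge1/2$.

Eq. (8) now gives $G=\Theta(\rho/Y)$ and $G\le2\rho$. Each step therefore increases $Y$ by $\Theta(GY)=\Theta(\rho)$. With $T_t\doteq t+1/\rho$, we obtain

$$G_t=\Theta(1/T_t).$$

Since $(Y_1-Y_2)/(Y-2)=\tanh(\xi/2)$, the quantity $B$ has the sign of $\xi$, and $|B|=\Theta(|\xi|)$.

*Control of $\xi$.* One step changes $\xi$ by

$$\tfrac12\eta G\big(\sigma_1-\sigma_2+\chi(\sigma_1+\sigma_2)\big).$$

We have $|\sigma_1-\sigma_2|\le|\xi|/4\le\kappa/4$ and $\sigma_1+\sigma_2\ge1$. So $\chi$ can produce any increment of magnitude at most $\kappa\eta G/4$.

Let $S_t=\sum_{\tau<t}B_\tau$. We maintain a target in $\{\alpha,-\alpha\}$, initially $\alpha$. At step $t$, we first reverse the target if $\xi_t$ equals it and $\xi_tS_t\ge0$. We then move $\xi$ toward the target by $\kappa\eta G_t/4$, or by the remaining distance if that is smaller. This preserves $|\xi|\le\alpha$.

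The run alternates between *crossings*, during which $\xi$ moves, and possibly empty *waits* at $\pm\alpha$. A crossing that starts at time $t$ lasts $\Theta(\alpha T_t)$ steps, and $\alpha T_t\ge\alpha^{-1/2}$ is large. We claim that, for some constants $c,C>0$,

$$|S_t|\le C\alpha^2T_t,\qquad\sum_{\tau<t}|B_\tau|\ge c\alpha t-C\alpha^2T_t.\tag{10}$$

For the first bound, a crossing changes $S$ by $\mathcal O(\alpha^2T_t)$. A wait moves $S$ toward zero and overshoots by at most $\mathcal O(\alpha)=\mathcal O(\alpha^2T_t)$. If a crossing is followed by an empty wait, then $S$ has weakly opposite signs at the two ends of the crossing. In both cases $|S_t|=\mathcal O(\alpha^2T_t)$ at the next reversal, and hence at all times.

For the second bound, the speed of $\xi$ varies by a bounded factor within a crossing, apart from its last step. So $|\xi|\ge\alpha/2$ during a fixed fraction of every completed crossing, as well as during every wait. An unfinished crossing accounts for $\mathcal O(\alpha T_t)$ steps. This proves (10).

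*Closing the induction.* Let $\psi_i=\lambda(s_i)+e^{\lambda(s_i)}$, which starts at $1$. This is a convex function of $\lambda(s_i)$ with derivative $1/(1-\nu_i)$. By (3), its increment is at least $2w(s_i)A_i$. By (9) and $G\le2\rho$, this is at least

$$\tfrac\eta2\big(\pm B+\kappa|B|-12\rho\big),$$

with the sign $+$ for $i=1$ and $-$ for $i=2$. Summing, and using (10) with $T_t=t+\alpha^{-3/2}$, gives

$$\psi_i(t)\ge1+\tfrac\eta2\Big[\big(c\kappa\alpha-2C\alpha^2-12\alpha^{3/2}\big)t-2C\alpha^{1/2}\Big].$$

For small $\alpha$, the right side is nonnegative for every $t$. Hence $\lambda(s_i)>-1$, so $\nu_i>1/(1+e)>1/4$, which closes the induction.

We conclude that $g_t=-G_t<0<\rho=g_\star$ for all $t$. ∎
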